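# From Interference Freedom To Local Proofs With Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Owicki–Gries method, and the matching logic built on it for the parallel imperative language PIMP, test every assertion of a thread against the actions of all other threads. We show that this test can be eliminated with polynomial overhead. Divide the threads and variables of a program into finitely many components in any way. Every first-order inductive invariant, and so every Owicki–Gries proof of partial correctness, translates in polynomial time into one assertion per component, such that each action is checked only against the components it touches. The new proof uses polynomially many ghost bits and polynomially many ghost copies of the program variables. The bounds are polynomial in the number of components as well, and data are only copied and compared for equality. We also prove two limits. A linear number of copies of the state can be necessary. Unless NP ⊆ coNP/poly, the universal quantifiers introduced by the translation cannot be avoided in assertions of polynomial size.

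## 1 Introduction

Matching logic [2] describes program configurations by first-order patterns, so that verification can rest on the operational semantics. Wang [1] extended it to PIMP, a language with parallel composition and `await`. His parallel rule follows Owicki and Gries [3] and requires the proof outlines to be interference-free. He leaves the removal of this requirement as future work. The requirement is what keeps such proofs from being modular, since every action is tested against every assertion of the other threads.

The classical way to avoid the test is to restrict what assertions may mention. Each shared resource has its own invariant, and no thread mentions a variable that another thread writes. This is the resource-invariant method [4], the ancestor of concurrent separation logic [5]. The classical completeness proofs for methods of this kind record the history of the execution in ghost variables [6, 7]. Their ghost state is unbounded even for a finite-state program. With the interference test, control points suffice [8]. Recent work constructs compact Owicki–Gries certificates [9] and validates witnesses with ghosts [10], but there the ghosts are visible to all threads. Views [11] and Iris [12] can place a global invariant inside a ghost algebra chosen for the proof. Here ghosts are ordinary variables, and assertions are combined by conjunction.

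In this paper we ask what it costs to give up the interference test, and we prove that the cost is polynomial. A *link* is the set of components touched by an action. Suppose there are $n$ components and $m$ links of total size $\ell$, and that the links connect the components. Theorem 11 turns any first-order inductive invariant $J$ into local assertions of polynomial size, each containing three instances of $J$. It uses at most $3n\ell$ copies of the program state and $O(\ell mn^3\log(mn))$ bits. The links may form cycles. We know of no earlier polynomial bound for such a translation.

The construction borrows several ideas.

- Components exchange the primary and secondary information used in proofs of Zielonka's theorem [13, 14, 15].
- They use logical and vector clocks [16, 17], with lexicographic cyclic stamps in the style of Israeli and Li [18].
- They justify what they have heard by hop counts, as is usual in local checking [19].

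The gossip and time-stamp constructions are proved correct for states that arise in one execution. A local proof must also handle states assembled from different executions. Most of our work concerns those states.

Section 2 presents PIMP programs as networks, and Section 3 gives the local rule. Section 4 constructs the clocks, and Section 5 proves the main theorem. Section 6 gives the two lower bounds.

## 2 Operational semantics of PIMP

Fix a many-sorted structure with equality and a Boolean sort. All formulas are interpreted in it.

**Definition 1.** A *network* has a set $V$ of $n\ge2$ components and a set $E$ of $m$ nonempty subsets of $V$, called links. Component $v$ owns a tuple $x_v$ of variables, and a *state* assigns values to all these tuples. There are finitely many *actions*. Each has a link $e$ and is given by a formula $\alpha(x_e,x'_e)$, where $x_e=(x_v)_{v\in e}$. It leaves the other components unchanged. We put $\ell=\sum_{e\in E}|e|$.

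We assume that the links connect $V$. This can always be arranged by adding $V$ as a link with no action.

A PIMP program $C_1\parallel\dots\parallel C_p$ with sequential threads gives a network as follows. Each thread is a component and owns its control point $pc_i$. The variables are divided in any way among the threads and further components, called resources. The memory counts as one variable. Each assignment, test, `skip` or whole `await` is an action. Its link consists of its thread and the owners of the variables it uses.

We write $P\Downarrow Q$ if every state reachable from a state satisfying $P$ satisfies $Q$. Partial correctness is the case in which $Q$ says that the postcondition holds if all threads have finished. A formula $J$ is an *inductive invariant* for $P\Downarrow Q$ if $P\Rightarrow J$, $J\Rightarrow Q$, and every action preserves $J$.

**Proposition 2.** An Owicki–Gries proof, with or without auxiliary variables, yields an inductive invariant in polynomial time.

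*Proof.* Let $P_{i,l}$ be the assertion at control point $l$ of thread $i$, and let $\bar y$ be the auxiliary variables. Take
$$J=\exists\bar y\,\bigwedge_i\bigvee_l\,(pc_i=l\wedge P_{i,l}).$$
An action of thread $i$ preserves the $i$-th conjunct by correctness of its outline. It preserves the other conjuncts by interference freedom. ∎

As in [3], whole assertions are conjoined here. Rule M-PAR of [1] conjoins constraints under a shared existential quantifier, which needs a side condition. Both $\exists y\,(y=0)$ and $\exists y\,(y=1)$ hold after `skip`, but $\exists y\,(y=0\wedge y=1)$ does not.

## 3 Matching logic without interference freedom

**Definition 3.** A *local annotation* has a tuple $g_v$ of ghost variables for each component, a tuple $g_e$ for each link, and an assertion $I_v$ for each component. The free variables of $I_v$ lie in $x_v$, $g_v$ and the $g_e$ with $v\in e$. Write $g$ for all the ghosts. Rule **M-LOC** derives $P\Downarrow Q$ from the following entailments.

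- **(L1)** $P\Rightarrow\exists g\,\bigwedge_{v\in V}I_v$.
- **(L2)** For each action $\alpha$ with link $e$,
$$\alpha\wedge\bigwedge_{v\in e}I_v\ \Rightarrow\ \exists g'_e\,\exists(g'_v)_{v\in e}\bigwedge_{v\in e}I'_v,$$
where $I'_v$ is $I_v$ with $x_v$, $g_v$ and $g_e$ primed.
- **(L3)** $\bigwedge_{v\in V}I_v\Rightarrow Q$.

There is one premise per action, and it involves no assertion outside the link. Suppose that each link consists of a thread and at most one resource. Then M-LOC is the resource-invariant method, with $I_r$ the invariant of resource $r$ and $I_i$ the outline of thread $i$. The ghost $g_{\{i,r\}}$ belongs to $r$ and is written only by $i$.

**Proposition 4.** M-LOC is sound.

*Proof.* Along an execution, choose ghost values by (L1) and (L2). An action with link $e$ changes no free variable of $I_v$ for $v\notin e$. So all the $I_v$ hold throughout, and (L3) gives $Q$. ∎

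## 4 Bounded clocks

A *schedule* is a finite word over $E$. Its positions are *events*, and a *$v$-event* is one whose link contains $v$. A *path* is a sequence of events in which each step goes from a $v$-event to the next $v$-event, for some $v$. Write $\xi\le y$ if a path leads from $\xi$ to $y$, and put ${\downarrow}y=\{\xi:\xi\le y\}$. Reordering a schedule consistently with $\le$ affects nothing below.

The last event on a link has *depth* 1. If $y$ has depth $d$, then the last $w$-event of ${\downarrow}y$ has depth $d+1$, for every $w$. In particular, $y$ itself also has depth $d+1$.

Identify $E$ with $\mathbb Z_m$. A *time* is a vector $t\in\mathbb N^m$ whose entries are distinct modulo $m$. Its link is $t_m\bmod m$. Order the times lexicographically and add a least element $\bot$.

Let $\mathrm{tick}_e(t)$ be the least time above $t$ with link $e$. This function is monotone. For $t\ne\bot$ it is computed as follows.

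1. Find the position $k$ with $t_k\equiv e$, and keep the earlier entries.
2. *Raise* $t_k$ to the next integer whose residue differs from those of the earlier entries.
3. If $k<m$, fill the later positions with the unused residues in $[0,m)$, with $e$ last and the others increasing.

The *trigger* of an event $y$ is the event of greatest time among the earlier events that share a component with $y$. If $y$ has link $e$, its time is $\mathrm{tick}_e$ of the time of its trigger, or $\mathrm{tick}_e(\bot)$ if it has no trigger. Times increase along paths. Distinct events have distinct times, since a time determines its link. Following triggers backwards gives the *trigger chain* of $y$.

A *block* consists of the events whose times begin with given entries $\pi_1,\dots,\pi_{k-1}$, where $1\le k\le m$. The *level* of such an event is its $k$-th entry. A link is *allowed* in the block if it is not the residue of any $\pi_i$.

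A trigger chain enters a block at a level below $m$. It then passes through the successive integers with allowed residues, and it moves on from level $q$ by an event with link $q\bmod m$. We use two facts.

- **(F1)** Let $a\ge0$, let $y$ have level at least $a+2m$, and let $f$ be allowed. Then the trigger chain of $y$ contains an event of the block with link $f$ and level above $a$. To see this, choose $q\equiv f$ in $[a+m,a+2m)$.
- **(F2)** If a path leaves a block, its last event in the block is the last event on that link in the block. Indeed, the next event of one of its components is already beyond the block.

**Lemma 5.** Let $L$ be the greatest level in a block. An event that is last on its link in the block has level above $L-2m$. An event of depth $d$ in the block has level above $L-2dm$.

*Proof.* The first statement is (F1) applied to an event of level $L$. It gives the case $d=1$.

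Let $\xi$ lie in the block and be the last $w$-event of ${\downarrow}y$, where $y$ has depth $d$. There is an event $y'$ of the block with $\xi\le y'\le y$ and level above $L-2dm$. If $y$ is in the block, take $y'=y$, and otherwise use (F2). If the level of $\xi$ were at least $2m$ below that of $y'$, then (F1) would give a later event on the link of $\xi$ in ${\downarrow}y$. This contradicts the choice of $\xi$. ∎

Put $M=17m^2n^4$. The *stamp* of an event is its time modulo $M$. Since $m$ divides $M$, a stamp determines its link, and $\mathrm{tick}_e$ is well defined on stamps. Write $\theta\prec\theta'$ if, at the first position where they differ, $\theta'-\theta$ lies in $\{1,\dots,8m\}$ modulo $M$. Put $\bot$ below all other stamps.

A *$w$-point* is a pair $(w,y)$, where $y$ is a $w$-event or $\bot$. The point $(w,\bot)$ is *initial*, with stamp $\bot$ and empty past. The last $w$-point of a set with no $w$-event is the initial one. The *clock* of $(w,y)$ is the vector whose $z$-entry is the stamp of the last $z$-point of ${\downarrow}y$.

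**Lemma 6.**

(a) The relation $\prec$ has no cycle of length at most $2mn^4$.

(b) In any schedule, distinct events of depth 4 have distinct stamps, and $\prec$ orders them by time.

(c) The clock at an event can be computed in polynomial time from its link and the clocks of the preceding points of its components.

*Proof.* For (a), take the first position at which the members of a cycle are not all equal. The increments there lie in $[0,8m]$ and are not all zero. Their sum is at most $16m^2n^4<M$, yet it must be a multiple of $M$.

For (b), apply Lemma 5 to the block given by the common prefix of the two times.

For (c), the entries of the preceding clocks have depth 2 in the schedule before the event. So their maxima can be found with $\prec$. The entries for the components of the link are then replaced by the new stamp, which $\mathrm{tick}$ supplies. ∎

Let $y$ be an event or $\bot$. Let $p(z)$ be the last $z$-point of ${\downarrow}y$, and let $p(z,w)$ be the last $w$-point in the past of $p(z)$. Thus $p(w,w)=p(w)$. The *skeleton* of $y$ is the $n\times n$ array of the clocks of the points $p(z,w)$. If $y$ has depth 1, its skeleton mentions only events of depth 4.

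**Lemma 7.** Every schedule has a subword of length $O(m^4n^8)$ with the same events of depth 1 and the same skeletons for them.

*Proof.* It suffices to keep the events of depth 4, their stamps, and the relation $\le$ among them. Deleting events creates no new relations, so all the relevant "last" events then stay the same. Sort the schedule by time.

**Step 1: bounding the entries.** Suppose that a block has greatest level $L\ge M+12m$. Choose $a\in[m,2m)$ with an allowed residue. All trigger chains enter level $a$ by the same event, because the time of that event is determined. The same holds for level $a+M$. These two events are the first of their levels. They have the same link, and their times differ only by $M$ in the level.

Delete the events of the block with levels in $[a,a+M)$. The second entering event takes the place of the first, so its level drops by $M$. Every later event of the block keeps its trigger, and its level also drops by $M$. An event beyond the block keeps its trigger, by (F2) and Lemma 5. It also keeps its time, since a tick that leaves the block does not depend on the level. So no surviving stamp changes. Events of depth 4 survive by Lemma 5.

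Suppose that a path between two events of depth 4 crossed the deleted part. It entered that part through a component $z$ of some allowed link $f$. By (F2) and Lemma 5, it later reached an event $y'$ of the block with level above $L-8m\ge a+M+2m$. By (F1), the trigger chain of $y'$ has an event on $f$ with level above $a+M$. This is a $z$-event, so the path can be rerouted through it.

Repeat this step until all entries are below $M+12m$.

**Step 2: thinning.** Consider the trigger chain of an event of depth 4. Call a member *essential* if it is the first member, or if no later member raises an earlier position than it does. There are at most $1+m(M+12m)$ essential members, and the last member is one of them.

Keep the essential members of all these chains. Also keep enough events to preserve $\le$ between consecutive essential members and between events of depth 4. Each such relation needs at most $n$ further events, because a repeated component gives a shortcut. There are at most $mn^3$ events of depth 4, so $O(m^4n^8)$ events are kept.

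By monotonicity, deletion can only lower times. The first member of a chain keeps its time. Let $y,y'$ be consecutive essential members, where $y$ keeps its time and $y'$ raises position $k$. The members between them raise only later positions. So $y$ and the old trigger of $y'$ agree in their first $k$ entries. The time of the new trigger of $y'$ lies between their times, and hence has the same first $k$ entries. Thus $y'$ keeps its time. ∎

## 5 Local proofs for PIMP

Fix an inductive invariant $J$. The difficulty in (L2) already appears when three components $u,v,w$ pass one token around. In one execution $w$ gives the token to $u$, and in another it gives the token to $v$. Neither execution changes $g_{\{u,v\}}$. So (L2) must cover a step in which both $u$ and $v$ hold a token, while (L3) must still exclude every state to which that step leads.

### Tables and assertions

A *record* for $w$ consists of a clock, a value of $x_w$, and a *count* in $\mathbb Z_{n+1}$. Its *stamp* $\theta$ is the $w$-entry of its clock, and its *name* is $(w,\theta)$. Two records for $w$ are *twins* if they have the same clock and value. A *table* $T$ is an $n\times n$ array in which $T(z,w)$ is a record for $w$. Its *head* for $w$ is $T(w,w)$.

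The ghost $g_v$ consists of a table $T_v$, a flag saying whether $v$ is *frozen*, and a number $d_v\in\mathbb Z_{n+1}$. For each $v\in e$, the ghost $g_e$ contains a table $T_{e,v}$ and a *slot* $F_{e,v}$. A slot is empty or holds a table and a number.

Write $h_v(w)$ for the head of $T_v$ for $w$, and $c_v(w)$ for its stamp. The tables $T_u$ and $T_v$ *agree* if both of the following hold.

- For every $w$, one of $h_u(w)$ and $h_v(w)$ has a twin in the other table.
- The head $h_v(u)$ has a twin in $T_u$, and $h_u(v)$ has a twin in $T_v$.

A *cut* $K$ of a table selects a record $K(w)$ for each $w$, so that the $w$-entry of every selected clock is $\preceq$ the stamp of $K(w)$. Write $K\preceq K'$ if this relation holds between their stamps for each $w$. Let $D$ be the set of components at which the stamps differ. The move from $K$ to $K'$ is *safe* if every state that satisfies $J$ and has the values of $K$ on $D$ still satisfies $J$ when these are replaced by the values of $K'$.

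A *witness* for $v$ is a schedule that is empty or has a $v$-event above all its other events. The assertion $I_v$ is the conjunction of five conditions.

- **(A1)** There is a witness $\sigma_v$ for $v$ such that the clocks of $T_v$ form the skeleton of its last event. For each $e\ni v$, the clocks of $T_{e,v}$ form the skeleton of its last event on $e$. A missing event is read as $\bot$.
- **(A2)** Each record of $T_v$ equals every record of the same name in $T_v$ and in the tables $T_{e,v}$.
- **(A3)** Each record of $T_v$ for a component $w\ne v$ has a twin, with count smaller by one, in some $T_{e,u}$ with $u,v\in e$.
- **(A4)** The values of the heads of $T_v$ satisfy $J$. Every move between cuts $K\preceq K'$ of $T_v$ is safe.
- **(A5)** If $v$ is not frozen, then $x_v$ is the value of $h_v(v)$ and all slots $F_{e,v}$ are empty. If $v$ is frozen, then each $F_{e,v}$ is empty or equals $(T_v,d_v)$, and some link $e\ni v$ contains a *reason*. A reason is either two filled slots whose tables disagree, or a filled slot whose number is $d_v-1$.

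By (A1), (A2) and Lemma 6(b), the distinct records of $T_v$ stand for distinct points of $\sigma_v$. The cuts of $T_v$ correspond to the downward closed sets of events whose last points all occur in $T_v$. Every clock in $T_v$ or $T_{e,v}$ is entrywise $\preceq c_v$.

The witnesses of different components are chosen independently. The next lemma shows that their tables still fit together.

**Lemma 8.** If (A1)–(A3) hold for all components, then any two tables $T_i,T_j$ agree.

*Proof.* At most $2mn^4$ stamps occur in the tables $T_v$ and $T_{e,v}$. By Lemma 6(a), $\prec$ extends to a linear order $<$ on them. For the stamps of $T_v$ and the $T_{e,v}$, this is the order of time in $\sigma_v$. We compare clocks entrywise.

We *trace* a record $r$ of $T_j$ for $w$ as follows. If $j=w$, we stop. Otherwise (A3) gives a twin in some $T_{e,u}$. We call $u$ the source, and note that the clock of $r$ is at most $c_u$. If $T_u$ contains the name of $r$, then by (A2) it contains that twin, and we continue from there.

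Suppose that every source we meet contains the name. Then the trace reaches $w$, so $r$ has a twin in $T_w$. Otherwise a component would recur after at most $n$ steps, although the count drops by one modulo $n+1$ at each step.

First trace a head for $w$ with the greatest stamp. Every source has a head for $w$ with the same stamp, so the trace reaches $w$. Hence
$$c_j(w)\le c_w(w)\quad\text{for all } j,w.\tag{1}$$

Together with (1), the following statement gives the lemma. We prove it by downward induction on $\theta$.

$S(\theta)$: *if $c_i(w)=\theta\le c_j(w)$, then $h_i(w)$ has a twin in $T_j$.*

Assume $S$ for all greater stamps, and let $r=h_i(w)$ have stamp $\theta$.

**Claim.** If the clock of $r$ is at most $c_j$, then $T_j$ contains the name $(w,\theta)$.

It suffices to find $z$ such that the clock of $h_j(z)$ has $w$-entry $\theta$. The record $T_j(z,w)$ then has the required name.

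**Case 1: $\theta=\bot$.** Take $z=i$. If $c_j(i)=\bot$, the whole clock of $h_j(i)$ is $\bot$. Otherwise $h_j(i)$ has a twin in $T_i$, by (1) and the induction hypothesis. Its $w$-entry is then at most $c_i(w)=\bot$.

**Case 2: $\theta\ne\bot$.** Let $\xi$ be the event of $r$ in $\sigma_i$. Consider the heads of $T_i$ whose events are $\ge\xi$ and whose clocks are at most $c_j$. The record $r$ is one of them. Let $y$ be the event of one with the greatest stamp.

We choose a component $z$ in the link of $y$ with $c_j(z)\le c_i(z)$. If $y$ is the last event of $\sigma_i$, take $z=i$ and use (1). Otherwise take a component $z$ of that link which has a later event. By the choice of $y$, the clock of $h_i(z)$ is not at most $c_j$. So $h_i(z)$ has no twin in $T_j$, and the induction hypothesis gives $c_j(z)<c_i(z)$.

The stamp of $y$ is the $z$-entry of its clock, so
$$\theta\le\mathrm{stamp}(y)\le c_j(z)\le c_i(z).$$
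If $c_j(z)=\theta$, the event of $h_j(z)$ has the same link as $\xi$. It is therefore a $w$-event, and its $w$-entry is $\theta$. If $c_j(z)>\theta$, the induction hypothesis gives a twin of $h_j(z)$ in $T_i$. This twin is a $z$-point at or after $y$. Its $w$-entry is $\theta$, because $\xi\le y$ and $\xi$ is the last $w$-event of $\sigma_i$. This proves the claim.

Now trace $r$. By the claim, every source contains its name, so $r$ has a twin in $T_w$.

Let $c_j(w)\ge\theta$. Then $h_j(w)$ also has a twin in $T_w$. If its stamp is $\theta$, this is what we have just shown. Otherwise it follows from (1) and the induction hypothesis. Comparing the two twins in $\sigma_w$ shows that the clock of $r$ is at most that of $h_j(w)$, and hence at most $c_j$. By the claim, $T_j$ contains a record named $(w,\theta)$.

Trace that record. Every source $u$ has $c_u(w)\ge\theta$, and so contains the name. The record therefore has a twin in $T_w$, which by (A2) is the twin of $r$. This proves $S(\theta)$. ∎

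### Gluing and merging

Let $u_1,\dots,u_k$ be components that satisfy (A1), (A2) and (A4), and whose tables agree pairwise. We index their tables, heads and witnesses by $1,\dots,k$. Their heads for $w$ are pairwise comparable, so by Lemma 6(a) there is a greatest one, $H(w)$. It is unique up to twins. If $w$ is one of the $u_j$, then $H(w)$ is a twin of $w$'s own head.

**Lemma 9.** There is a schedule $\sigma=Z_1\cdots Z_k$, where $Z_1=\sigma_1$ and $Z_j$ is $\sigma_j$ with a downward closed set removed, that has the following properties. Call a point *marked* if it is a point of $T_1$, or a point of $T_j$ lying in $Z_j$. Give it the value of its record.

(a) If $Z_j$ contains a point of $T_j$ named $(w,\theta)$, then $c_i(w)\prec\theta$ for all $i<j$.

(b) Every event keeps its clock. The last $w$-point of $\sigma$ is marked and has the clock and value of $H(w)$.

(c) If $X\subseteq X'$ are downward closed and their last points are marked, then the move from $X$ to $X'$ is safe. The values of the records $H(w)$ satisfy $J$.

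*Proof.* Let $i<j$. The smaller of $h_i(w)$ and $h_j(w)$ has twins in both tables. Let $K_i(w)$ be its twin in $T_j$. The clock of each $K_i(z)$ is $\preceq c_i$ and $\preceq c_j$, so $K_i$ is a cut of $T_j$. Let $Y_j$ be the union, over $i<j$, of the corresponding downward closed sets. Put $Z_j=\sigma_j\setminus Y_j$.

If $Z_j$ has a $w$-event, then every $K_i(w)$ precedes $h_j(w)$, and so is a twin of $h_i(w)$. This gives (a).

We prove (b) and (c) for $Z_1\cdots Z_j$ by induction on $j$. The case $j=1$ follows from (A1) and (A4). Put $\rho=Z_1\cdots Z_{j-1}$.

If $Z_j$ has a $w$-event, then $h_j(w)$ is the new greatest head, and the last $w$-point of $Y_j$ is a twin of the greatest earlier head. That point therefore has the same clock and value as the last $w$-point of $\rho$. If $Z_j$ has no $w$-event, the greatest head is unchanged. Lemma 6(c) now shows, event by event, that $Z_j$ keeps its clocks. This gives (b).

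For (c), split the move at $X\cup(X'\cap\rho)$. The first part changes the same components, between the same values, as the move from $X\cap\rho$ to $X'\cap\rho$. Each last point of these two sets is a last point of $X$, $X'$ or $\rho$, and so is marked. This part is safe by induction.

The second part changes the same components, between the same values, as the move
$$\text{from}\quad Y_j\cup(X\cap Z_j)\quad\text{to}\quad Y_j\cup(X'\cap Z_j)$$
in $\sigma_j$. These two sets are cuts of $T_j$, so this part is safe by (A4). The composite of the two parts is safe.

Taking $X=\rho$ and $X'=\rho Z_j$ shows that the last values still satisfy $J$. ∎

Now let an action with link $e$ lead from $x_e$ to $x'_e$. We define the *merged table* $T'_u$ for each $u\in e$.

List the tables of the components of $e$, with $T_u$ first, and let $H(w)$ be their greatest heads. Compute a new clock from the heads $h_v(v)$, $v\in e$, by Lemma 6(c). For $w\in e$, let $\mathrm{new}(w)$ be the record with this clock and the value $x'_w$. Its count is $0$ if $w=u$ and $1$ otherwise.

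Let $\mathrm{pick}(w,\theta)$ be the record named $(w,\theta)$ in the first listed table that has one. Its count is increased by one if that table is not $T_u$. Put
$$T'_u(z,w)=\begin{cases}\mathrm{pick}(w,\ \text{the $w$-entry of the clock of }H(z))&z\notin e,\\ \mathrm{pick}(w,\ \text{the stamp of }H(w))&z\in e,\ w\notin e,\\ \mathrm{new}(w)&z,w\in e.\end{cases}$$
When the tables agree, the same names are requested for every $u\in e$.

**Lemma 10.** Suppose that every $v\in e$ satisfies $I_v$ and is not frozen, and that their tables agree pairwise. Then every pick is defined. After $T_u$ and $T_{e,u}$ are set to $T'_u$ for all $u\in e$, every such $u$ satisfies $I_u$ with the value $x'_u$.

*Proof.* Apply Lemma 9 to the list for $u$. Append an event on $e$ to $\sigma$, and call the result $\sigma'$. Mark the new points with the values $x'_e$.

Each event of $Z_j$ lies below the last event of $\sigma_j$, which is a $u_j$-event. So $\sigma'$ is a witness for $u$. For $v\in e$, the last $v$-point of $\sigma$ has the clock and value of $h_v(v)$. Hence the new event has the new clock.

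**(A1)** The head $h_u(u)$ is the greatest head for $u$. By Lemma 9(a), no $Z_j$ with $j>1$ has a $u$-event. So the last events on the other links of $u$ keep their skeletons.

Let $p$ be an old point in the skeleton of the new event. For some $z$ and $w$, it is the last $w$-point in the past of the last $z$-point of $\sigma$. We show that $p$ is marked.

If $p$ is initial, then the point of $h_u(z)$ also has no $w$-event in its past. So $p$ is the point of $T_u(z,w)$.

Otherwise $p$ lies in some $Z_i$. Take a path from $p$ to the last $z$-event of $\sigma$. Its last event in $Z_i$ is the last $z'$-event of $Z_i$ for some $z'$, and hence is the event of $h_i(z')$. So $p$ is the point of $T_i(z',w)$.

By Lemma 9(a), no earlier table contains the name of $p$. Thus pick returns the record of $p$. It follows that $T'_u$ carries the skeleton of the new event, together with the marked values.

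The same argument gives one more fact. Suppose that a requested name $(w,\theta)$ occurs in $T_u$ or in an old table $T_{f,u}$. Then $\theta\preceq c_u(w)$, so Lemma 9(a) forces the name to be picked from $T_u$. With the old (A2), this gives:

(†) A record of $T_u$ or of an old $T_{f,u}$ whose name is requested appears unchanged in $T'_u$.

**(A2)** By Lemma 6(b) applied to $\sigma'$, the new names differ from the picked names and from those in $T_{f,u}$ for $f\ne e$. The rest follows from (†).

**(A3)** For $w\ne u$, the record $\mathrm{new}(w)$ has a twin of count $0$ in $T'_w$. A record picked from $T_v$ with $v\neq u$ has the required twin in $T'_v$, by (†) for $v$. A record kept from $T_u$, for a component other than $u$, had a twin in some $T_{f,v}$. If $f\ne e$, that table is unchanged. If $f=e$, the twin appears in $T'_v$, again by (†) for $v$.

**(A4)** The move from $\sigma$ to $\sigma'$ is safe because the action preserves $J$. The only downward closed set containing the new event is $\sigma'$. So (A4) follows from Lemma 9(c).

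**(A5)** The new head for $u$ has value $x'_u$, and the slots of $u$ remain empty. ∎

### The translation

**Theorem 11.** Let $J$ be a first-order inductive invariant for $P\Downarrow Q$ in a connected network with $n$ components and $m$ links of total size $\ell$. In time polynomial in the sizes of the network and of $J$, one can construct a local annotation that satisfies (L1)–(L3) and has the following properties.

1. $J$ is equivalent to $\exists g\bigwedge_vI_v$.
2. The ghosts consist of at most $3n\ell$ copies of each program variable and $O(\ell mn^3\log(mn))$ bits.
3. Each $I_v$ has the form
$$\exists\bar b\,A\ \wedge\ J(\bar h)\ \wedge\ \forall\bar b',s,s'\,\big(B\wedge J(s)\Rightarrow J(s')\big).$$
Here $\bar b$ and $\bar b'$ are Boolean, $\bar h$ is a tuple of ghosts, and $A$ and $B$ are Boolean combinations of bits and equalities between variables.
4. The ghost values required by (L1) and (L2) are computed by loop-free code of polynomial size. This code uses only Boolean operations, equality tests and conditional copies, and it does not depend on $J$.

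*Proof.* We use the assertions (A1)–(A5).

*Initial values.* Let the state $s$ satisfy $J$. Let $T_v(z,w)$ have the clock with all entries $\bot$ and the value $s_w$. Let its count be the distance from $v$ to $w$ along links. Put $T_{e,v}=T_v$, leave all slots empty, and freeze no component. The empty schedule is a witness, and a neighbour closer to $w$ gives (A3). The other conditions are immediate. Hence $J\Rightarrow\exists g\bigwedge_vI_v$, which gives (L1).

*Actions.* For an action with link $e$, the ghost code distinguishes three cases.

**Case 1:** No component of $e$ is frozen, and their tables agree pairwise. The code merges the tables, and Lemma 10 applies.

**Case 2:** No component of $e$ is frozen, but two of their tables disagree. The code freezes every $v\in e$ and sets $d_v=0$ and $F_{e,v}=(T_v,d_v)$.

**Case 3:** Some component of $e$ is frozen. Let $u$ be the first one. The code freezes each unfrozen $v\in e$ with $d_v=d_u+1$. It then sets $F_{e,v}=(T_v,d_v)$ for all $v\in e$.

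In Cases 2 and 3, no $T_v$ or $T_{f,v}$ changes. Conditions (A1)–(A4) do not mention $x_v$, so they persist. A slot that was already filled keeps its contents, by (A5) for its owner, so old reasons persist. Each newly frozen component has a reason on $e$. This proves (L2).

*The conjunction.* Suppose that all the $I_v$ hold. By Lemma 8, the tables $T_v$ agree pairwise. A filled slot belongs to a frozen component and holds its current table and number. So no reason can be a disagreement.

Every frozen $v$ therefore has a frozen $u$ with $d_v=d_u+1$. If any component were frozen, this would give a cycle of length at most $n$, which is impossible modulo $n+1$. Hence no component is frozen, and each $x_v$ is the value of $h_v(v)$. Lemma 9(c), applied to all of $V$, now gives $J$. This proves (L3) and property 1.

*Sizes.* There are $n+2\ell\le3\ell$ tables, counting the slots. Each holds $n$ copies of the state, $n^2$ counts, and $n^3$ stamps of $O(m\log M)$ bits. This gives property 2.

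By Lemma 7, the witness in (A1) can be taken of length $O(m^4n^8)$. Any events that are no longer below its last event are discarded, which changes no relevant skeleton. A witness of this length can be checked in polynomial time. So (A1) is an existential Boolean formula of polynomial size.

Conditions (A2), (A3) and (A5) are quantifier-free and of polynomial size. In (A4), the bits $\bar b'$ select the two cuts. The formula $B$ says that they are ordered cuts and that $s,s'$ are related by the move between them. This gives property 3.

The initial assignment and the three cases above give property 4. An undefined pick or greatest head may be given any value, since neither arises when the assertions hold. ∎

The bound concerns the size of the proof and the time needed to construct it. As in the consequence rule of [1], the premises are entailments in the underlying structure.

**Corollary 12.** The following hold for every division of a PIMP program with sequential threads into components.

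1. Every Owicki–Gries proof of partial correctness translates in polynomial time into an M-LOC proof.
2. If $P\Downarrow Q$ holds and the states reachable from $P$ are first-order definable, then $P\Downarrow Q$ has an M-LOC proof with the ghosts of Theorem 11. The structure need not encode sequences.
3. If the state consists of $b$ bits, then every valid $P\Downarrow Q$ has an M-LOC proof with $3n\ell b+O(\ell mn^3\log(mn))$ ghost bits.

*Proof.* For 1, use Proposition 2. For 2 and 3, let $J$ define the reachable states. ∎

## 6 Application Examples

Two families of networks show that both kinds of overhead in Theorem 11 are needed.

The first has components $1,\dots,n$ in a row, where $n=2k$, and links $\{j,j+1\}$. Each component has one cell, which is blank or holds one of $d$ values. Initially all cells are blank. When the two middle cells are blank, their link may write the same arbitrary value into both. Every other link may move a value outwards into a blank cell.

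Let $Q$ say that a row with no blank is a palindrome. This follows from an inductive invariant without ghosts: the two halves, read outwards and with blanks omitted, are equal.

**Proposition 13.** Every M-LOC proof for this network uses at least $(n^2/4)\log_2d$ ghost bits.

*Proof.* Every palindrome is reachable. For each one, choose ghost values that satisfy all the assertions.

Let $j\le k$. Suppose that two palindromes differ in their first $j$ cells but have the same value of $g_{\{j,j+1\}}$. Take the cells and ghosts to the left of this link from one, and those to the right from the other. All the $I_v$ hold and $Q$ fails, contrary to (L3).

By symmetry, the ghost on each link $\{j,j+1\}$ takes at least $d^{\min(j,n-j)}$ values. The exponents sum to $k^2$. ∎

Thus a row needs $\Omega(n)$ copies of the state. Theorem 11 uses $O(n^2)$ copies on a row, in addition to its bits.

The second family has two components that never communicate. Its links are $\{1\}$, $\{2\}$, and a link $\{1,2\}$ with no action. Component $i$ owns three Boolean-coded variables, all initially zero:

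- a 3-CNF formula $\varphi_i$ in $N$ variables, coded by $O(N^3)$ bits;
- an assignment $a_i<2^N$;
- a counter $t_i\le2^N$.

While $t_i=0$, the component may flip any bit of $\varphi_i$ or $a_i$. If $t_i<2^N$ and $\varphi_i(t_i)$ is false, it may increment $t_i$. Let
$$Q=\neg\big(\varphi_1(a_2)\wedge a_2<t_1\big)\ \vee\ \neg\big(\varphi_2(a_1)\wedge a_1<t_2\big).$$
An increment preserves each disjunct. After a flip by component $i$, the $i$-th disjunct holds because $t_i=0$. So $Q$ is itself a quantifier-free inductive invariant of polynomial size.

**Theorem 14.** Suppose that these networks have M-LOC proofs with Boolean ghosts and existential assertions of size polynomial in $N$. Then NP ⊆ coNP/poly.

*Proof.* Fix initial ghost values given by (L1). The value of $g_{\{1,2\}}$ never changes. Let $A_i$ be the set of pairs $(\varphi,a)$ such that $I_i$ holds at $(\varphi,a,2^N)$, for this value of $g_{\{1,2\}}$ and some values of its other ghosts. Each $A_i$ is in NP/poly. So the complement $R$ of $A_1\cap A_2$ is in coNP/poly.

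If $\varphi$ is unsatisfiable, either component can reach $(\varphi,a,2^N)$ for every $a$. Hence $(\varphi,a)\in R$ implies that $\varphi$ is satisfiable.

For each satisfiable $\varphi$, fix a satisfying assignment $a_\varphi$. Say that $\psi$ *covers* $\varphi$ if $(\varphi,a_\psi)\in R$. Of any two satisfiable formulas, equal or not, one covers the other. Otherwise $(\varphi,a_\psi)\in A_1$ and $(\psi,a_\varphi)\in A_2$, which contradicts (L3).

We finish with Ko's tournament argument [20]. In any nonempty set of satisfiable formulas, some member covers at least half of the set. So $O(N^3)$ formulas $\psi$ together cover all satisfiable formulas. Take their assignments as advice. Then $\varphi$ is satisfiable exactly when $(\varphi,a_\psi)\in R$ for one of them. Thus 3-SAT is in coNP/poly. ∎

For a quantifier-free $J$, Theorem 11 gives assertions that are conjunctions of an existential and a universal formula. Theorem 14 shows that the universal part cannot be dropped at polynomial cost, unless NP ⊆ coNP/poly.

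## 7 Conclusion and Future Work

For safety and partial correctness of programs with a static set of components, the interference-freedom test can be eliminated in polynomial time. This holds for every pattern of sharing and every data domain with equality. The price is polynomially many ghost bits and copies of the state, and one block of universal quantifiers per assertion. Linearly many copies can be necessary, and the quantifiers are necessary unless NP ⊆ coNP/poly.

We have not optimized the polynomials. Even for a row of components, the number of copies needed is only known to lie between $\Omega(n)$ and $O(n^2)$. Unbounded thread creation and termination proofs are not treated here.
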